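\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cs}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}

\title{Cascade equilibria always exist in bandit environments with private payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I consider the bandit game of \citet{N}, in which $n$ agents see one another's actions but not their payoffs. In a \textit{cascade} equilibrium each agent explores until a set date, and going on past that date announces good news. Existence has been asserted under an inequality on the parameters, for priors at or near a common prior. I prove it for all parameters and all profiles of priors, and give an exact test for the equilibrium cutoffs. With a common prior, some cascade equilibrium is always a sequential equilibrium, while with heterogeneous priors this can fail. If stopping must also be read as bad news off the path, existence at all sufficiently optimistic common priors holds when $\pi>\delta^2(1-\pi)^2$ and fails when the inequality is reversed, where $\pi$ is the success rate and $\delta$ the discount factor.
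\end{abstract}

\section{Introduction}

A farmer can see that her neighbour has planted a new crop again, but not what he earned from it. A laboratory can see that a rival has kept a project open, but not its results. In such settings persistence is ambiguous: it may reflect a success, or only the hope of one. A simple convention resolves the ambiguity. Each agent tries the risky option until a known date, and continues beyond it only if she has had good news, in which case everyone follows her. \citet{N} calls equilibria with this outcome \textit{cascade equilibria}.

His existence results require an inequality on the payoffs, the success rate and the discount factor, together with priors that are equal or close to a generic common prior. He leaves open what happens for other parameters, and whether existence extends to a substantial set of priors. My main result removes both restrictions. Cascade equilibria, as he defines them, exist for every number of agents, all parameters and all priors. The proof comes with a necessary and sufficient condition on the cutoffs.

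The definition uses weak perfect Bayesian equilibrium, which leaves beliefs off the path unrestricted, so I next ask how much of that freedom is needed. The construction treats any surprise as good news. In a sequential equilibrium this is impossible when the surprise comes from an agent who has never explored, since she has no news to give. I show that with a common prior such an agent can be disciplined in other ways, so that a sequential cascade equilibrium exists, again for every number of agents and all parameters. With heterogeneous priors there is an open set of counterexamples. If one also insists that stopping is always bad news, existence can fail with a common prior, and I find the threshold that separates existence from failure at optimistic priors.

The same tools give a welfare result. When the common prior lies between the single-agent and the myopic cutoffs, some cascade equilibrium falls short of the first best by at most two periods' losses from a bad arm. No communication is needed for this.

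\textbf{Background and related literature}: Strategic experimentation with public payoffs goes back to \citet{BH} and \citet{KRC}, and \citet{HKR} show how non-Markov equilibria can overcome free-riding there. Learning from actions alone is the theme of \citet{B} and \citet{BHW}. \citet{RSV07} and \citet{MV} study private payoffs when stopping is irreversible. \citet{HRS} allow reversible choices and cheap talk, and support the best symmetric experimentation profile at sufficiently optimistic priors. In their equilibria an agent who has become certain of the good state stays certain even if her opponent later plays safe. I use the same device.

Apart from \citet{N}, the closest paper is \citet{RSV}, who study two agents with a common prior who move alternately and cannot communicate. Several ingredients below appear there. They construct Nash equilibria in which both agents explore equally long, possibly longer than they would alone, and a deviator is punished by the other agent playing risky forever. They derive the stopping threshold that I call $b(m)$. They also point out that an agent who has never explored cannot be believed to have succeeded. Their pure sequential equilibrium deals with this by letting the second agent start as late as she likes, so its outcome need not be a cascade. Finally, they introduce \textit{reasonable} beliefs, bound the amount of exploration in pure reasonable equilibria, and show that such equilibria may fail to exist. What I add is existence for arbitrary priors and any number of agents moving simultaneously, sequential equilibria in which nobody starts late, and the threshold for cascades under reasonable beliefs.

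\section{Model}

There are $n\ge2$ agents. In each period $t=1,2,\dots$ they simultaneously choose $r$ (risky) or $s$ (safe). The safe action pays $0$. Playing $r$, or \textit{exploring}, produces a \textit{draw}, which is a success paying $X_h>0$ or a failure paying $X_l<0$. In state $\theta=0$ every draw fails. In state $\theta=1$ draws succeed independently with probability $\pi\in(0,1)$. Let $E_0=-X_l$ and assume $E_1=\pi X_h+(1-\pi)X_l>0$. Actions are public and draws are private. The priors $1>q_1\ge\dots\ge q_n>0$ on $\theta=1$ are commonly known. Each agent maximizes her expected average discounted payoff under her own prior, with discount factor $\delta\in(0,1)$. Write
\[
\beta=1-\pi,\qquad \rho=\frac{\delta}{1-\delta}.
\]

\begin{definition}
A cascade equilibrium is a weak perfect Bayesian equilibrium for which there are integer cutoffs $\tau_i\ge0$ such that, on the equilibrium path:
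\begin{enumerate}
\item agent $i$ plays $r$ in periods $1,\dots,\tau_i$;
\item as long as no agent $j$ has been seen to play $r$ in period $\tau_j+1$, agent $i$ plays $s$ in the periods after $\tau_i$ if and only if all her draws failed;
\item once some agent $j$ plays $r$ in period $\tau_j+1$, everyone plays $r$ in all later periods.
\end{enumerate}
\end{definition}

This is Definition 1 of \citet{N}, with $\tau_i$ counting periods of exploration, so that the switching date is $\tau_i+1\ge1$. An equilibrium is \textit{sequential} \citep{KW} if its strategies and beliefs are pointwise limits of completely mixed strategies and of the beliefs that each agent derives from them and her prior.

It is convenient to measure beliefs as odds and payoffs as costs. The \textit{index} of a belief $p<1$ is $y=pE_1/((1-p)E_0)$, so $y=1$ is the myopic cutoff and each failure multiplies the index by $\beta$. Let $y_i$ be the index of $q_i$. An agent with belief $p$ has payoff $pE_1-(1-\delta)(1-p)E_0\,C$, where
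\begin{equation}\label{cost}
C=\sum_{t\ge1}\delta^{t-1}\big[\Pr(r\text{ in period }t\mid\theta=0)+y\Pr(s\text{ in period }t\mid\theta=1)\big]
\end{equation}
is her \textit{cost}. I write $\cs{c_1,c_2,\dots}=\sum_t\delta^{t-1}c_t$ for finite or infinite lists. In a list, $[c]^k$ stands for $k$ copies of $c$, and $\ov c$ for $c$ repeated forever.

Playing $r$ forever costs $1+\rho$, and playing $s$ forever costs $(1+\rho)y$. Hence, at any information set of any equilibrium,
\begin{equation}\label{dom}
\text{an agent plays $r$ if $y>1+\rho$ or $p=1$, and plays $s$ if $y<1-\delta$.}
\end{equation}
An agent exploring alone has cost
\[
A(y)=\min_{k\ge0}\cs{[1]^k,\ov{y\beta^k}}=\min\{y+\delta A(y),\,1+\delta A(\beta y)\}.
\]
One more draw at index $z$ changes her cost by $1-z(1+\rho\pi)$. So it is optimal for her to make $\tau^a(y)$ draws, where
\[
y^a=\frac1{1+\rho\pi}=\frac{1-\delta}{1-\delta\beta},\qquad \tau^a(y)=\min\{k\ge0:y\beta^k\le y^a\}.
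\]

\section{Equilibrium exploration}

\subsection{Existence for all priors}

A \textit{path} is a sequence of action profiles in which eventually everyone plays $s$. Its outcome is as follows. An agent follows the path until she has a success or sees an unprescribed $r$, and from then on she plays $r$. A draw is \textit{disclosed} when its owner next plays $s$. Along a path, let $m_i(t)$ be the number of other agents' draws disclosed in period $t$. Let $y_i(t)=y_i\beta^K$, where $K$ counts the draws that $i$ has made, and those that others have disclosed, before period $t$.

In state $0$ the path is followed for sure. In state $1$, agent $i$ plays a prescribed $s$ exactly when all these $K$ draws failed. By \eqref{cost}, her continuation cost $C_i(t)$ is the discounted sum of $1$ for each period in which she is to play $r$, and of her current index for each period in which she is to play $s$.

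She always has two outside options. She can take either action, watch what is disclosed in the current period, and ignore the others afterwards. At index $y$, with $m$ draws being disclosed, these cost
\[
S(y,m)=y+\delta A(y\beta^m),\qquad R(y,m)=1+\delta A(y\beta^{m+1}).
\]
The incentive condition that matters is
\begin{equation}\label{IC}
C_i(t)\le\min\{S(y_i(t),m_i(t)),\,R(y_i(t),m_i(t))\}.\tag{IC}
\end{equation}
Let $b(m)=1/(1+\rho\pi\beta^m)$. This is increasing in $m$, with $b(0)=y^a$ and $\beta^mb(m)\le y^a$. Call $s$ the \textit{greedy} action if $y\le b(m)$, and $r$ the greedy action otherwise.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] $\min\{S(y,m),R(y,m)\}\le A(y)$, with equality if $m=0$.
\item[(b)] $S(y,m)\le R(y,m)$ if and only if $y\le b(m)$.
\item[(c)] If \eqref{IC} holds for $i$ at $t+1$, then $C_i(t)$ is at most the cost of the outside option that starts with her prescribed action. If all her actions from $t$ on are greedy, \eqref{IC} holds for her from $t$ on.
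\item[(d)] If $k\le\tau^a(y)$, then $\cs{[1]^k,y\beta^k}\le\cs{y,[1]^k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the Bellman equation, since $A$ is nondecreasing.

For (b), let $z=y\beta^m$. If $z\le y^a$, then $S-R=y+\rho\pi z-1$, as required. If $z>y^a$, then $y>b(m)$, and $S\ge z+\delta A(z)>A(z)=R$ because $A(z)<(1+\rho)z$.

For (c), \eqref{IC} at $t+1$ and (a) give $C_i(t+1)\le A(y_i(t+1))$, which yields the first claim. In late periods everyone plays $s$ and nothing is disclosed. If $s$ is greedy there, her index is at most $y^a$ and \eqref{IC} holds with equality. The second claim follows by backward induction, using (b).

For (d), note that $1+\delta\beta z\le z+\delta$ whenever $z\ge y^a$. Apply this at $z=y,\beta y,\dots,\beta^{k-1}y$.
\end{proof}

Cutoffs $(\tau_i)$ define a path on which $i$ plays $r$ exactly in periods $1,\dots,\tau_i$. The outcome of this path is the cascade outcome.

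\begin{lemma}\label{test}
There is a cascade equilibrium with cutoffs $(\tau_i)$ if and only if this path satisfies \eqref{IC} for all $i$ and all $t\le\max_j\tau_j+2$.
\end{lemma}

\begin{proof}
The conditions for later periods repeat the last one. They are necessary because each history of the path has positive probability, so that the index of an unsuccessful agent is $y_i(t)$, and both outside options are available to her.

For sufficiency, let successful agents always play $r$, and let unsuccessful agents follow the path while everyone has done so. At any other history let $J$ be the set of agents who departed in the first period with a departure. Every agent $j$ with $J\ne\{j\}$ is certain that $\theta=1$ and plays $r$. If $J=\{i\}$ and $i$ is unsuccessful, she updates on her own draws and on those disclosed up to and including that period, and follows the single-agent policy.

These beliefs obey Bayes' rule on the equilibrium path, because there the first departure is always by successful agents. Agents who are certain act optimally. So does a lone deviator, since the others' actions no longer depend on their draws. A first departure in period $t$ therefore gives her the corresponding outside option, which is unprofitable by \eqref{IC}.
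\end{proof}

\begin{proposition}\label{main}
For every $n$, all parameters and every profile of priors, a cascade equilibrium exists. It can be chosen so that $\tau_1\ge\dots\ge\tau_n$, $\tau_i\le\tau^a(y_i)$ for all $i$, and $\tau_i\ge1$ exactly when $y_i>y^a$.
\end{proposition}

\begin{proof}
By Lemmas \ref{basic}(c) and \ref{test}, it is enough to find cutoffs for which every action is greedy. I choose them period by period. Suppose that at the start of period $t$ the agents who have not stopped are $1,\dots,k$. Each holds $t-1$ undisclosed draws and knows of the same number of failures, so $y_1(t)\ge\dots\ge y_k(t)$. Let $d$ be the least number in $\{0,\dots,k-1\}$ such that
\[
y_{k-d}(t)>b\big(d(t-1)\big),
\]
and let $d=k$ if there is none. Agents $k-d+1,\dots,k$ stop in period $t$.

An agent who continues sees $d(t-1)$ draws disclosed and has index at least $y_{k-d}(t)$, so $r$ is greedy for her. An agent who stops sees $m=(d-1)(t-1)$ draws disclosed. By minimality of $d$, her index is at most $y_{k-d+1}(t)\le b(m)$, so $s$ is greedy for her. In all later periods her index is at most $\beta^mb(m)\le y^a$, so $s$ remains greedy.

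An agent who continues in period $t$ has $y_i\beta^{t-1}\ge y_i(t)>y^a$. Hence $\tau_i\le\tau^a(y_i)$, and the construction ends. In period $1$ all the thresholds equal $y^a$, which gives the last claim.
\end{proof}

The construction works because stopping decisions are complements. The more the others are about to disclose, the less one further draw is worth. Pessimists can thus be added to the stopping group one at a time, and none of those already in it will want to leave.

The treatment of early stopping differs from that in the proof of Proposition 1 of \citet{N}, and some change is needed. There, agents with a common prior all use the single-agent cutoff, and stopping is read as failure. Consider the last period of exploration, with index $x$. The others will disclose their $M\ge1$ draws in the next period whatever the agent does now. Stopping at once therefore saves her
\[
\cs{1,\beta x,\ov{\beta^{M+1}x}}-\cs{x,x,\ov{\beta^Mx}}=1-x(1+\delta\pi+\delta\rho\pi\beta^M).
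\]
Since $\delta+\delta\rho=\rho$, this is positive when $x$ is just above $y^a$. For those priors that profile is not an equilibrium.

\subsection{Comparison to single-agent and efficient exploration}

Whenever there is a common prior $q$ with index $y$, I write $z_k=y\beta^k$ and $\tau=\tau^a(y)$. If everyone has cutoff $T$, each agent's cost is
\[
L(T)=\cs{[1]^T,z_T,\ov{z_{nT}}}.
\]
Let $T_0$ be the least $T\ge0$ with $z_T+\rho\pi z_{nT}\le1$. If $y>y^a$, then $1\le T_0\le\tau$.

\begin{proposition}\label{sym}
Suppose there is a common prior with $y>y^a$.
\begin{enumerate}
\item[(a)] There is a cascade equilibrium with all cutoffs equal to $T$ if and only if $T\ge T_0$ and $L(T)\le A(y)$. Every $T$ from $T_0$ to $\tau$ qualifies.
\item[(b)] If $y\le1$, the largest minimizer $T^*$ of $L$ over $T\ge1$ qualifies. It gives each agent a payoff within $(1-\delta^2)(1-q)E_0$ of the best average payoff available to a planner who sees all draws and dictates all actions.
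\end{enumerate}
\end{proposition}

\begin{proof}
(a) In period $T+1$ the cost is $z_T+\rho z_{nT}\ge S$. So \eqref{IC} requires $S\le R$, which means $T\ge T_0$. Conversely, if $T\ge T_0$, all actions from period $T+1$ on are greedy. In a period $t\le T$, \eqref{IC} reads $C_i(t)\le A(z_{t-1})$. For $t=1$ this is $L(T)\le A(y)$. That case implies the others, because
\[
L(T)=\cs{[1]^{t-1}}+\delta^{t-1}C_i(t)\quad\text{and}\quad A(y)\le\cs{[1]^{t-1}}+\delta^{t-1}A(z_{t-1}).
\]
If $T_0\le T\le\tau$, all actions are greedy.

(b) As $T\to\infty$, $L(T)\to1+\rho>A(y)\ge L(\tau)$. So $T^*$ exists and $L(T^*)\le A(y)$. For $1\le t<T_0$,
\[
\frac{L(t)-L(t+1)}{\delta^t}=\big[z_t+\delta-1-\delta z_{t+1}\big]+\delta\big[\rho z_{nt}(1-\beta^n)-(1-z_{nt})\big].
\]
The first bracket is positive because $z_t>y^a$. So is the second, because $\rho\pi z_{nt}>1-z_t\ge0$ gives
\[
\rho z_{nt}(1-\beta^n)=\rho\pi z_{nt}\sum_{j=0}^{n-1}\beta^j>(1-z_t)\sum_{j=0}^{n-1}\beta^{jt}=1-z_{nt}+(1-y)\sum_{j=1}^{n-1}\beta^{jt}.
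\]
Hence $T^*\ge T_0$, and $T^*$ qualifies.

For the payoff bound, let $G=\max_{x\ge0}\delta^x(1-y\beta^{nx})\in(0,1]$. It suffices to consider deterministic policies for the planner. Along the history with only failures, let $\lambda_t$ be the share of agents who play $s$ in period $t$, and $K_t$ the number of earlier draws. Then $t-1-K_t/n=\lambda_1+\dots+\lambda_{t-1}$. Using $1-z_{K_t}\le G\delta^{-K_t/n}$ and $(1-\delta)\lambda_t\le1-\delta^{\lambda_t}$, the average cost $C$ satisfies
\[
1-(1-\delta)C\le(1-\delta)\sum_t\delta^{t-1}\lambda_t(1-z_{K_t})\le G\sum_t\delta^{\lambda_1+\dots+\lambda_{t-1}}(1-\delta^{\lambda_t})\le G.
\]
If $x$ attains $G$ and $T=\lfloor x\rfloor+1$, then $1-(1-\delta)L(T)\ge\delta^{T+1}(1-z_{nT})\ge\delta^2G$. Thus $(1-\delta)(L(T^*)-C)\le1-\delta^2$.
\end{proof}

Part (a) allows agents to explore longer than they would alone, because access to the others' results compensates them. \citet{RSV} find the same effect in their game. For instance, with $n=2$, $\pi=1/2$, $\delta=0.9$ and $y=0.7$, we have $\tau=2$ and $L(3)<2.85<3.31<A(y)$. So the single-agent bound in Proposition 5 of \citet{N} does not hold in every cascade equilibrium. By Proposition \ref{main}, it always holds in some.

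\subsection{Existence in sequential equilibrium}

Call an agent a \textit{novice} if she has not yet explored, and \textit{experienced} otherwise. A novice's deviation cannot be read as a success, so we must say how play continues after it.

A \textit{plan} prescribes an action profile $a(h)$ at each public history $h$ in a set $\mathcal H$, defined recursively. The empty history is in $\mathcal H$. The successors of $h\in\mathcal H$ that lie in $\mathcal H$ are those in which $a(h)$ is played or a single novice departs from it. I require that each $h\in\mathcal H$, continued according to the plan, forms a path. This defines indices, disclosures and costs at $h$.

\begin{lemma}\label{plan}
Suppose that at every $h\in\mathcal H$:
\begin{enumerate}
\item[(E)] \eqref{IC} holds for each experienced agent;
\item[(N)] no novice can lower her cost by departing once and then following the plan.
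\end{enumerate}
Then the outcome of the plan's path from the empty history is a sequential equilibrium outcome.
\end{lemma}

The proof is in Appendix \ref{beliefs}. Now assume a common prior. Call a history with $N$ draws in total \textit{final} if every agent's index $x$ satisfies $x+\rho\pi z_N\le1$. This says that $s$ is greedy for everyone when everyone plays it, and it holds in particular if all indices are at most $y^a$.

To \textit{close} the plan at a final history is to prescribe $s$ to everyone from then on, whatever novices do. All later indices are then at most $z_N\le y^a$, so all prescribed actions are greedy. Moreover, a novice's costs from following and from departing are exactly $S$ and $R$. Hence (E) and (N) hold from the closing history on.

Define
\[
g(k)=\cs{y,y,\ov{z_k}}-\cs{1,z_1,\ov{z_{k+1}}}=y+\delta\pi y+\delta\rho\pi z_k-1.
\]
This is the gain from joining $k$ agents who each explore once. It is decreasing in $k$, and $g(0)>0$ when $y>y^a$. Let $\ell$ be the least $k\in\{1,\dots,n-1\}$ with $g(k)\le0$, and let $\ell=n$ if there is none. If $\ell<n$, then
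\begin{equation}\label{few}
y+\rho\pi z_\ell\le1+g(\ell)\le1.
\end{equation}
The main step is to deter an agent from sitting out the first period when exploring is myopically unprofitable.

\begin{lemma}\label{punish}
Let $y^a<y<1$. Suppose exactly agents $1,\dots,\ell$ are prescribed $r$ in period $1$, and one of them plays $s$. The plan can be continued so that (E) and (N) hold from period $2$ on, and her cost $D$, counted from period $1$, satisfies $D\ge\cs{1,z_1,\ov{z_\ell}}$ if $\ell<n$ and $D\ge L(T^*)$ if $\ell=n$.
\end{lemma}

The others stop at once and wait for her to do the remaining work. They are willing to wait because each has already seen a failure. I check all the deviations in Appendix \ref{checks}.

\begin{proposition}\label{seq}
For every $n$, all parameters and every common prior, there is a sequential cascade equilibrium. Its cutoffs can be taken as follows:
\begin{enumerate}
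\item[(i)] all equal to $0$, if $y\le y^a$;
\item[(ii)] equal to $1$ for $\ell$ agents and $0$ for the rest, if $y^a<y<1$ and $\ell<n$;
\item[(iii)] all equal to $T^*$, if $y^a<y<1$ and $\ell=n$;
\item[(iv)] all equal to $\tau$, if $y\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case I give a plan that satisfies the hypotheses of Lemma \ref{plan}. In case (i), close the plan at the empty history.

In case (ii), prescribe $r$ in period $1$ to agents $1,\dots,\ell$ only. If at least $\ell$ agents explore, the history is final by \eqref{few}, and the plan is closed. Otherwise continue as in Lemma \ref{punish}. In period $1$, (N) holds for the explorers by that lemma, and for the others because $g(\ell)\le0$.

In case (iii), prescribe the cascade with common cutoff $T^*$, and use Lemma \ref{punish} after a departure in period $1$. That lemma gives (N) in period $1$. If nobody departs then, everyone is experienced, and (E) follows from Proposition \ref{sym} and Lemma \ref{test}.

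In case (iv), a late start can be ignored, as in \citet{RSV}. Prescribe $r$ to everyone in periods $1,\dots,\tau$. At most one agent reaches period $\tau+1$ with fewer than $\tau$ draws. In that period the agents with $\tau$ draws play $s$, and the laggard, if there is one, takes her greedy action. In period $\tau+2$ all indices are at most $z_\tau\le y^a$, and the plan is closed. All prescribed actions are greedy, which gives (E).

For an agent who reaches period $\tau+1$ with $k$ draws, while each of the others has $\tau$, the cost is the smaller of $S(z_k,(n-1)\tau)$ and $R(z_k,(n-1)\tau)$. A novice who departs there gets the larger one, so (N) holds in that period. The cost is also nonincreasing in $k$. A departure by a novice in an earlier period lowers $k$ and replaces a cost of $1$ by $y\ge1$, so (N) holds there too.
\end{proof}

Case (iii) is the relevant one when periods are short. Fix $E_0$, $E_1$ and rates $\gamma,\mu>0$, and let $\delta=e^{-\gamma\Delta}$ and $\pi=1-e^{-\mu\Delta}$. If $\gamma/(\gamma+\mu)<y<1$, then $g(n-1)\to y(1+\mu/\gamma)-1>0$ as $\Delta\to0$. By Proposition \ref{sym}(b), the gap between these sequential equilibria and the first best tends to zero.

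Propositions \ref{main} and \ref{seq} cannot be merged into one statement.

\begin{example}\label{ex}
Let $n=2$, $\pi=1/2$, $\delta=1/5$, $20<y_1<25$ and $1.126<1/y_2<1.127$. I show in Appendix \ref{exapp} that no cascade equilibrium is sequential. Agent $2$ is slightly too pessimistic to explore at the start. She would, however, like to make one draw shortly before agent $1$ is due to stop, because disclosing a failure makes agent $1$ reveal her results a period sooner.
\end{example}

The obstacle disappears when everyone is sufficiently optimistic, or when nobody is known to be uninformed.

\begin{proposition}\label{het}
Allow arbitrary priors.
\begin{enumerate}
\item[(a)] If $y_i\ge1+\rho$ for all $i$, every cascade equilibrium outcome is a sequential equilibrium outcome.
\item[(b)] Suppose each agent has one free private draw before period $1$, which succeeds with probability $\eta\in(0,1)$ in state $1$ and never in state $0$. Then a sequential cascade equilibrium exists for all parameters and priors, however small $\eta$ is.
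\end{enumerate}
\end{proposition}

\begin{proof}
(a) Playing $s$ in period $1$ costs at least $y_i\ge1+\rho>A(y_i)\ge C_i(1)$, whatever follows. So all cutoffs are positive. Repeat the proof of Lemma \ref{plan} with $\mathcal H$ consisting of the histories of the path, leaving unsuccessful agents free after any departure in period $1$. Condition (E) holds by Lemma \ref{test}, and the inequality just given replaces (N).

(b) Count the free draw as $\kappa$ draws, where $\beta^\kappa=1-\eta$. Lemma \ref{basic} holds for real $m\ge0$. The construction in Proposition \ref{main}, with $t-1+\kappa$ in place of $t-1$, gives cutoffs that satisfy \eqref{IC}. All agents are now experienced from the start. So Lemma \ref{plan} applies, with $\eta$ in place of $\pi$ in the likelihood bound in its proof.
\end{proof}

\subsection{Existence with reasonable beliefs}

So far an unexpected stop may be read as a success, although a successful agent never wants to stop. Following \citet{RSV}, call a sequential equilibrium \textit{reasonable} if, at every history, each unsuccessful agent is certain that all disclosed draws were failures. Under this restriction the parameters do matter.

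\begin{proposition}\label{reas}
Fix $n$ and the parameters, and consider common priors.
\begin{enumerate}
\item[(a)] If $\pi>\delta^2(1-\pi)^2$, a reasonable cascade equilibrium exists for every prior close enough to $1$.
\item[(b)] If $\pi<\delta^2(1-\pi)^2$, there are open intervals of priors, arbitrarily close to $1$, for which none exists, whether symmetric or not.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $T$ be the least integer with $z_T+\rho z_{nT}\le1$, and let $\varepsilon=\rho z_{n(T-1)}$. As $y\to\infty$ we have $T\to\infty$, and $\varepsilon\to0$ because $z_T\le1$. By minimality, $z_{T-1}>1-\varepsilon$.

Apply Lemma \ref{complete} of Appendix \ref{beliefs} with the following fixed behaviour. Successful agents play $r$ with probability $1-e^{-\nu}$. In periods $1,\dots,T+1$, if only $r$ has been played so far, unsuccessful agents follow the cascade with cutoff $T$ with probability $1-1/\nu$. Everything else is free. Unsuccessful agents take each action with probability at least $1/\nu$, so the limit beliefs are reasonable. For large $y$ we have $z_{nT}<1-\delta$, so by \eqref{dom} the outcome is a cascade. It remains to check the fixed actions of unsuccessful agents.

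In period $T+1$, following costs $z_T+\rho z_{nT}\le1$ and deviating costs at least $1$. In period $T+1-d$, with $1\le d\le T$, following costs $\cs{[1]^d,z_T,\ov{z_{nT}}}\le1+\rho$. A deviator learns nothing in that period, so her cost is at least $z_{T-d}+\delta\min\{1,z_{T-d}\}$. Since $z_{T-d}>(1-\varepsilon)\beta^{1-d}$, only boundedly many $d$ need be considered. For these, deviating raises her cost by at least $f(d)-O(\varepsilon)$, where
\[
f(d)=\beta^{1-d}-\beta\delta^d+\delta-\sum_{j=0}^{d-1}\delta^j.
\]
Now $f(1)=\delta\pi>0$ and $f(2)=(\pi-\delta^2\beta^2)/\beta>0$. For $d\ge2$, $f(d+1)-f(d)\ge\pi\beta^{-d}-\delta^d>0$. So no deviation pays when $y$ is large.

(b) The inequality $x\beta^{-2}<1+\delta^2x$ holds at $x=\beta$, and hence on a nondegenerate closed interval $I\subset(\beta,1)$. Take $y=x\beta^{-T}$ with $x\in I$ and $T$ large. All estimates below are uniform in $x$. Suppose there is a reasonable cascade equilibrium, and let agent $i$ have the smallest cutoff, $k$. By \eqref{dom}, $z_k\le1+\rho$. So $k\ge T-O(1)$ and $z_{2k}=o(1)$.

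I first show that $k\ge T$. If another agent also has cutoff $k$, consider period $k+1$. Otherwise consider period $k+2$, in which all the others have index at most $z_{2k}$ and stop by \eqref{dom}. In the period considered, $i$ plays $s$ at index $z_k$ while at least $k$ draws are disclosed to her. So \eqref{IC} gives $z_k\le1+\rho z_{2k}$. If $k<T$, then $z_k\ge x/\beta>1$, a contradiction for large $T$.

Hence the equilibrium cost of $i$ from period $T-1$ on is at least $1+\delta+\delta^2x$. Suppose she plays $s$ in period $T-1$. Beliefs are reasonable, and the others' actions so far are uninformative, so in period $T$ every other unsuccessful agent has index $z_{2T-3}=o(1)$. By \eqref{dom}, each other agent then plays $s$ if and only if she is unsuccessful. Let $i$ play $r$ in period $T$, and afterwards play $r$ only if she has had a success or one was revealed in that period. Her cost is $x\beta^{-2}+\delta+o(1)$, so the deviation is profitable.
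\end{proof}

The binding deviation is to stop two periods early. This forgoes a profitable draw, but it discourages the others and so makes them reveal their results sooner. The threshold does not depend on $n$ or on the payoffs. Condition (a) holds for every discount factor once $\pi\ge(3-\sqrt5)/2\approx0.382$.

\section{Discussion}

\textbf{The role of beliefs}: Whether cascades exist depends on how surprises are interpreted. With unrestricted beliefs off the path they always exist. With consistent beliefs they always exist under a common prior, or under any priors if agents start with a little private information. With reasonable beliefs they need not exist. Example \ref{ex} and Proposition \ref{reas}(b) thus show that neither Proposition \ref{main} nor Proposition \ref{seq} survives the next refinement. The welfare bound is also proved using optimistic beliefs, and I do not claim it under reasonable ones.

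\textbf{Remaining questions}: Proposition \ref{reas} does not cover moderate priors or the boundary case $\pi=\delta^2(1-\pi)^2$. At moderate priors the encouragement effect of \citet{RSV} has to be taken into account, since an agent can feign a success in order to make the others explore. I have also not characterized the heterogeneous priors for which a sequential cascade equilibrium exists.

\begin{thebibliography}{99}
\bibitem[Banerjee(1992)]{B} Banerjee, A. V. (1992). A simple model of herd behavior. \textit{Quarterly Journal of Economics}, 107:797--817.
\bibitem[Bikhchandani et al.(1992)]{BHW} Bikhchandani, S., Hirshleifer, D., and Welch, I. (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. \textit{Journal of Political Economy}, 100:992--1026.
\bibitem[Bolton and Harris(1999)]{BH} Bolton, P. and Harris, C. (1999). Strategic experimentation. \textit{Econometrica}, 67:349--374.
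\bibitem[Glicksberg(1952)]{G} Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \textit{Proceedings of the American Mathematical Society}, 3:170--174.
\bibitem[Heidhues et al.(2015)]{HRS} Heidhues, P., Rady, S., and Strack, P. (2015). Strategic experimentation with private payoffs. \textit{Journal of Economic Theory}, 159:531--551.
\bibitem[Hendon et al.(1996)]{HJS} Hendon, E., Jacobsen, H. J., and Sloth, B. (1996). The one-shot-deviation principle for sequential rationality. \textit{Games and Economic Behavior}, 12:274--282.
\bibitem[H\"orner et al.(2022)]{HKR} H\"orner, J., Klein, N., and Rady, S. (2022). Overcoming free-riding in bandit games. \textit{Review of Economic Studies}, 89:1948--1992.
\bibitem[Keller et al.(2005)]{KRC} Keller, G., Rady, S., and Cripps, M. (2005). Strategic experimentation with exponential bandits. \textit{Econometrica}, 73:39--68.
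\bibitem[Kreps and Wilson(1982)]{KW} Kreps, D. M. and Wilson, R. (1982). Sequential equilibria. \textit{Econometrica}, 50:863--894.
\bibitem[Murto and V\"alim\"aki(2011)]{MV} Murto, P. and V\"alim\"aki, J. (2011). Learning and information aggregation in an exit game. \textit{Review of Economic Studies}, 78:1426--1461.
\bibitem[Narayanan(2022)]{N} Narayanan, A. (2022). Social learning via actions in bandit environments. arXiv:2205.06107.
\bibitem[Renault et al.(2025)]{RSV} Renault, J., Solan, E., and Vieille, N. (2025). Strategic experimentation with private payoffs. arXiv:2512.06180. Forthcoming in \textit{Theoretical Economics} as ``Strategic experimentation with privately observed payoffs''.
\bibitem[Rosenberg et al.(2007)]{RSV07} Rosenberg, D., Solan, E., and Vieille, N. (2007). Social learning in one-arm bandit problems. \textit{Econometrica}, 75:1591--1611.
\end{thebibliography}

\appendix

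\section{Beliefs and deviations}

\subsection{Consistent beliefs}\label{beliefs}

The first lemma is a standard way of filling in behaviour that has been left unspecified.

\begin{lemma}\label{complete}
Divide the information sets into fixed and free ones. For each integer $\nu\ge2$, specify completely mixed behaviour at the fixed ones, converging as $\nu\to\infty$. Behaviour at the free ones can be chosen, with all probabilities at least $1/\nu$, so that strategies and beliefs converge along a subsequence and, in the limit, no one-shot deviation at a free information set is profitable. If the same holds at the fixed ones, the limit is a sequential equilibrium.
\end{lemma}

\begin{proof}
There are countably many information sets, each with finitely many nodes. For given $\nu$, the choices at the free ones form a product of intervals $[1/\nu,1-1/\nu]$. On this product, beliefs are continuous, and by discounting so is the conditional value of each action. The correspondence that assigns constrained best replies to each free information set thus has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point \citep{G}.

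Take a subsequence along which the fixed points and their beliefs converge pointwise. An action that is strictly worse in the limit has probability $1/\nu$ for large $\nu$, and so probability $0$ in the limit. Finally, under perfect recall and consistent beliefs, the absence of profitable one-shot deviations rules out profitable deviations of finite length \citep{HJS}. By discounting it rules out all of them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{plan}]
Call a public history \textit{broken} if it first leaves $\mathcal H$ in a period in which some experienced agents depart, and let $J$ be the set of those agents. Fix the following behaviour and leave the rest free.
\begin{itemize}
\item A successful agent plays $r$ with probability $1-1/\nu$.
\item At $h\in\mathcal H$, an unsuccessful agent follows the plan with probability $1-e^{-\nu}$.
\item At a broken history, an unsuccessful agent $j$ with $J\neq\{j\}$ plays $r$ with probability $1-1/\nu$.
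\end{itemize}
Given $\theta$, the probability of a history is a product of one factor for each agent. An agent's actions up to and including her first $r$ contribute a term that depends on neither the state nor her draws, and I omit it.

At $h\in\mathcal H$, every agent has followed the plan since her first draw. The probability of those actions tends to $1$ if her disclosed draws all failed, and to $0$ otherwise. So the limit beliefs are those used to compute $C_i$, $S$ and $R$.

At a broken history of length $t$, the actions of an agent in $J$ have probability at most $e^{-\nu}$ in state $0$. In state $1$ they have probability at least $\pi\nu^{-t}$, since her first draw may have succeeded. Every other agent's likelihood ratio for state $1$ against state $0$ is at least $\beta^t$. Hence in the limit every $j$ with $J\ne\{j\}$ is certain that $\theta=1$, and playing $r$ forever is optimal for her. The same is true of successful agents.

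It follows that an unsuccessful agent who follows the plan from $h\in\mathcal H$ has cost $C_i$. If she is experienced and departs, she learns nothing from the others after the current period. Her cost is then at least that of the corresponding outside option, and (E) applies. If she is a novice, (N) applies. Lemma \ref{complete} completes the proof.
\end{proof}

\subsection{Deterring a late start}\label{checks}

\begin{proof}[Proof of Lemma \ref{punish}]
Let $i$ be the deviator and put $w=z_{\ell-1}$. Since $y<1$,
\begin{equation}\label{wait}
1-z_1>\pi\qquad\text{and}\qquad z_1(1+\delta\pi)<1.
\end{equation}
I check \eqref{IC} backwards along each path. By Lemma \ref{basic}(c), it then suffices to show that the prescribed action is greedy, or to compare with the outside option that starts with the other action.

\medskip\noindent\textit{Case 1: $w+\rho\pi z_\ell\le1$.} By \eqref{few}, this case applies whenever $\ell<n$. From period $2$ on, all agents other than $i$ are prescribed $s$, and $i$ is prescribed her greedy action. If that action is $s$, the history is final because she has the highest index, and the plan is closed. The plan is also closed after any further draw. The history is then final because all indices are at most $w$ and there have been at least $\ell$ draws.

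From period $3$ on, $i$ is following the single-agent policy. So her two actions cost exactly $S$ and $R$, and (N) holds for her. When she is prescribed $r$, another agent with index $x$ has cost $\cs{x,w,\ov{z_\ell}}$. If this agent is experienced, then $x,w\le z_1$, and by \eqref{wait} her cost is below $R=\cs{1,\ov{z_\ell}}$. If she is a novice, then $\ell<n$ and departing costs $\cs{1,z_\ell,\ov{z_{\ell+1}}}$. It saves her $x+\delta\pi w+\delta\rho\pi z_\ell-1\le g(\ell)\le0$.

Finally, $D$ is either $\cs{y,y,\ov w}$ or $\cs{y,1,\ov{z_\ell}}$. Both are at least $\cs{1,z_1,\ov{z_\ell}}$, the first because $g(\ell-1)>0$ and the second by Lemma \ref{basic}(d). If $\ell=n$, this bound is $L(1)\ge L(T^*)$.

\medskip
In the remaining cases $\ell=n$, $w=z_{n-1}\le z_1$, and
\begin{equation}\label{hard}
w+\rho\pi z_n>1.
\end{equation}
Thus $w>y^a$, and $k=\tau^a(w)=\tau-n+1\ge1$. Put $u=\rho\beta^2$.

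I describe a finite \textit{routine}, whose first step is that $i$ alone plays $r$. The plan starts the routine afresh in every period $t\ge2$ in which $i$ is still a novice. Her cost $P$ from the routine does not depend on when it starts, and $D=y+\delta P$. I will show that $P\le A(w)$. Her index as a novice is at least $w$, and $w\ge(1-\delta)A(w)\ge(1-\delta)P$, so (N) follows. At the first step every other agent has an index $x\le z_1$, and her outside option $R$ costs $1+\delta A(\beta w)=A(w)$.

\medskip\noindent\textit{Case 2: $k\ge2$, or $k=1$ and $\delta u<1$.} At steps $1,\dots,k$, agent $i$ alone plays $r$. If $w\le b(k)$, the history at step $k+1$ is final and the plan is closed. Otherwise one designated agent $j\ne i$ alone plays $r$ at step $k+1$. The plan is then closed at step $k+2$, where all indices are at most $z_\tau\le y^a$.

All of $i$'s actions after the first step are greedy, and
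\[
\cs{[1]^k,\ov{z_{\tau+1}}}\le P\le\cs{[1]^k,\ov{z_\tau}}=A(w).
\]
If $j$ explores at step $k+1$, her action is greedy. Any third agent then has cost $\cs{w,z_\tau,\ov{z_{\tau+1}}}$, which is below $R=\cs{1,\ov{z_{\tau+1}}}$ by \eqref{wait}. So \eqref{IC} holds at step $k+1$, where every agent other than $i$ has cost at most $S(w,k)=\cs{w,\ov{z_\tau}}$. At each of steps $1,\dots,k$ her cost is therefore at most $\cs{z_1,[w]^k,\ov{z_\tau}}$, while $R=A(w)=\cs{[1]^k,\ov{z_\tau}}$. The latter exceeds the former by at least
\[
(1-z_1)(1+\delta+\dots+\delta^{k-1})-\delta^kw(1-\beta^k)\ge\pi k\delta^k-\delta^kk\pi=0.
\]
This proves (E). It remains to bound $D$.

If $k\ge2$, then $nk\ge n+k=\tau+1$. By Lemma \ref{basic}(d),
\[
D\ge\cs{y,[1]^k,\ov{z_{\tau+1}}}\ge\cs{[1]^k,z_k,\ov{z_{nk}}}=L(k)\ge L(T^*).
\]

If $k=1$ and $\delta u<1$, then $n=2$. Indeed, for $n\ge3$, \eqref{hard} would give $\beta^2(1+\rho\pi\beta)>1$, that is, $u>(1+\beta)/\beta>2$. Then $\rho>2$, $\delta>2/3$ and $\delta u>1$. Since \eqref{hard} says that $w>b(1)$, agent $j$ does explore, and $D=\cs{y,1,z_2,z_2,\ov{z_3}}$. Comparing with $L(2)=\cs{1,1,z_2,\ov{z_4}}$,
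\[
D-L(2)\ge y-1+\delta^2\rho\pi z_3.
\]
Inequality \eqref{hard} now reads $y-1>\pi y(1-u)$. Also $\delta^2\rho\pi z_3\ge\pi y\delta^2\beta^2u=\pi y\delta(1-\delta)u^2$. Therefore
\[
D-L(2)>\pi y\,(1-\delta u)\big(1-(1-\delta)u\big)>0,
\]
because $(1-\delta)u=\delta\beta^2<1$. So $D\ge L(T^*)$.

\medskip\noindent\textit{Case 3: $k=1$ and $\delta u\ge1$.} Here $\tau=n$. At step $2$ everyone plays $r$. The plan is closed at step $3$, where all indices are at most $z_n\le y^a$ and there have been $2n$ draws.

At step $2$, $r$ is greedy for the agents other than $i$, whose index is $w>y^a$. Agent $i$ has cost $\cs{1,z_{n+1},\ov{z_{2n}}}\le\cs{1,z_{n+1},\ov{z_{n+2}}}$. Her outside option $S=(1+\rho)z_n$ exceeds this by at least
\[
z_n+\rho\pi z_n-1+\delta\rho\pi z_{n+1}>\pi w(\delta u-1)\ge0,
\]
using \eqref{hard}. So \eqref{IC} holds for her, and $P\le1+\delta A(z_n)=A(w)$.

At step $1$ any other agent has cost $\cs{x,1,z_n,\ov{z_{2n}}}$, while $R=\cs{1,\ov{z_n}}$. By \eqref{hard}, $1-z_n<\pi w+\rho\pi z_n$. Hence $R$ exceeds her cost by
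\[
1-x-\delta(1-z_n)+\delta^2\rho(z_n-z_{2n})\ge\pi(1-\delta w)+\delta\rho\pi z_n\big(\delta(1+\beta)-1\big).
\]
This is positive, since $\delta u\ge1$ gives $\delta\beta\ge\delta^2\beta^2\ge1-\delta$. So (E) holds. Finally, by Lemma \ref{basic}(d),
\[
D=\cs{y,1,1,z_{n+1},\ov{z_{2n}}}\ge\cs{1,1,z_2,\ov{z_{2n}}}=L(2)\ge L(T^*).\qedhere
\]
\end{proof}

\subsection{No sequential cascade in Example \ref{ex}}\label{exapp}

Here $1+\rho=5/4$ and $1-\delta=4/5$. By \eqref{dom}, in the absence of good news, agent $1$ plays $r$ while she knows of at most four failures and $s$ once she knows of five. Likewise agent $2$ plays $s$ once she knows of one. So the only candidate cutoffs are $(4,1)$ and $(5,0)$.

Under $(4,1)$, agent $2$'s cost is at least $\cs{1,[y_2/2]^4}=1+0.1248\,y_2$. Since $1/y_2>1.1252$, this exceeds $1.25\,y_2$, the cost of never exploring.

Under $(5,0)$, her cost from period $3$ on is $\cs{[y_2]^4,\ov{y_2/32}}$. Suppose she explores in period $3$. She is a novice, so with consistent beliefs this action tells agent $1$ nothing. By \eqref{dom}, in period $4$ agent $1$ plays $r$, and agent $2$ plays $s$ if and only if her draw failed. After that $s$, an unsuccessful agent $1$ knows of five failures and stops in period $5$. Agent $2$ thus obtains the cost $\cs{1,y_2/2,y_2/2,\ov{y_2/32}}$. The deviation saves her $1.12775\,y_2-1>0$.

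\end{document}
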